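\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}

\title{A Short Proof of Quantum Cut Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basu, Brakensiek, Kothari, and Putterman [2026] proved that every $n$-qubit
Quantum Cut Hamiltonian with nonnegative weights is approximated, on all states
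and within a factor $1\pm\eps$, by a reweighting of $O(n\log^{11}n/\eps^2)$ of
its terms. We give a short, elementary proof, with the bound
$O(n\log n/\eps^2)$. The construction sets aside $O(n)$ edges and samples what
remains by ordinary effective resistances. It takes near-linear classical time
when the graph is unweighted or its weights are within a polynomial factor of
each other.

The proof rests on a three-qubit identity, which reduces the problem to matrix
concentration in dimension at most $n^2$. It needs no harmonic analysis, octopus
inequality, expander decomposition, or weight bucketing. Replacing the sampling
step by a known row-selection theorem shows that sparsifiers with $O(n/\eps^2)$
terms exist, which answers a question of the same authors.
\end{abstract}

\tableofcontents

\section{Introduction}

A sparsifier stands in for a large graph while using few of its edges.
Bencz\'ur and Karger~\cite{BK96} showed that $O(n\log n/\eps^2)$ reweighted edges
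suffice to preserve all cuts of an $n$-vertex graph within a factor $1\pm\eps$.
Spielman and Srivastava~\cite{SS11} preserved the whole Laplacian quadratic form
with the same number of edges, and Batson, Spielman, and
Srivastava~\cite{BSS12} removed the logarithm.

This paper concerns the quantum version of the problem. Place a qubit at each
vertex of a graph $G$ on $[n]$ with edge weights $g_{uv}\ge0$. The
\emph{Quantum Cut} (QC) Hamiltonian of $G$ is
\[
  \cL_G:=\sum_{u<v}g_{uv}\cL_{uv},
\]
where $\cL_{uv}$ acts as $(\ket{01}-\ket{10})(\bra{01}-\bra{10})$ on the qubits
$u,v$ and as the identity elsewhere. Equivalently,
$\cL_{uv}=\Id-\mathrm{SWAP}_{uv}$.

\begin{definition}[Quantum Cut Sparsifier]
An \emph{$\eps$-QC sparsifier} of $G$ is a subgraph $\widetilde G$, with new
nonnegative weights, such that
$(1-\eps)\cL_G\preceq\cL_{\widetilde G}\preceq(1+\eps)\cL_G$ in the positive
semidefinite (PSD) order.
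\end{definition}

Answering a question from~\cite{BBP26}, Basu, Brakensiek, Kothari, and
Putterman~\cite{BBKP26} proved that every weighted graph has an $\eps$-QC
sparsifier with $O(n\log^{11}n/\eps^2)$ edges. For unweighted graphs they found
one with $O(n\log^{29}n/\eps^2)$ edges in near-linear time. Theirs is the only
earlier proof we know of, and it is much more involved than the analysis of
classical sparsifiers. This leads us to ask:

\begin{center}
\emph{Can Quantum Cut sparsifiers be built and analyzed with just the tools of
the classical case?}
\end{center}

\subsection{Our Results}

We show that they can. We reprove both parts of the main theorem
of~\cite{BBKP26}, with one logarithm in place of $11$ and $29$.

\begin{theorem}[Main]\label{thm:main}
Let $G$ be a graph with $n\ge2$ vertices, $m$ edges and arbitrary nonnegative
weights, and let $\eps\in(0,1)$. Then $G$ has an $\eps$-QC sparsifier with
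$O(n\log n/\eps^2)$ edges.

If $G$ is unweighted, or more generally if its nonzero weights are within a
factor $\mathrm{poly}(n)$ of each other, then a classical algorithm finds such a
sparsifier in time $\widetilde O(m)$ with probability at least $1-n^{-6}$.
\end{theorem}

Here $\widetilde O$ hides powers of $\log n$. (For $\eps\ge1$ the empty graph is
a sparsifier.) Changing only the last step of the proof gives linear size, which
was left open in the conclusion of~\cite{BBKP26}.

\begin{theorem}[Linear size]\label{thm:linear}
For every $\eps\in(0,1)$, every $n$-vertex graph with nonnegative weights has an
$\eps$-QC sparsifier with $O(n/\eps^2)$ edges.
\end{theorem}

\subsection{Quantum Cuts and Kikuchi Graphs}

The operator $\cL_G$ preserves Hamming weight. As explained in~\cite{BBKP26},
its block on strings of weight $k$ is the Laplacian of the level-$k$
\emph{Kikuchi graph} of $G$, in which two $k$-sets with symmetric difference
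$\{u,v\}$ are joined with weight $g_{uv}$. Each of our theorems therefore gives
one subgraph that spectrally approximates all Kikuchi levels at once. Level $1$
is $G$ itself, so Theorem~\ref{thm:linear} extends the $O(n/\eps^2)$ bound
of~\cite{BSS12} to every level.

\subsection{Challenges in Proving Theorem~\ref{thm:main}}

Matrix concentration loses the logarithm of the dimension. For $\cL_G$ this is a
factor $n$, which is all that sparsification could hope to save. The proof
in~\cite{BBKP26} offsets the loss on each space in the harmonic decomposition of
the hypercube slices. It needs eigenvalue lower bounds on those spaces, which the
Alon--Kozma inequality~\cite{AK20} and a mixing-time estimate supply for
expanders. Expander decomposition then reaches all unweighted graphs. General
weights take a further argument, with weight buckets and Chen's moving particle
lemma~\cite{Chen17}.

\subsection{Our Techniques}

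We never apply concentration to a $2^n$-dimensional matrix. Instead we give a
deterministic criterion, involving only $n$-vectors and $n\times n$ matrices,
under which a change of weights has little effect on the Hamiltonian.

\paragraph{A sum of squares.}
Suppose that some signed edge weights have a PSD Laplacian, with square root $B$.
A three-qubit identity shows that their Hamiltonian becomes a sum of squares once
we add the Hamiltonian of a \emph{correction graph}, whose weights are
$2B_{uv}^2$. Thus a Laplacian inequality lifts to a Hamiltonian inequality, with
an error term that is again a graph.

\paragraph{Halving the error.}
Let $c$ be a change of weights that meets our criterion with parameter $\eta$.
Lifting bounds the Hamiltonian of $c$ by $O(\eta)\cL_G$ plus a correction. If $G$
is a nonnegative combination of large stars, the correction meets the same
criterion with parameter $\eta/2$. We repeat, and sum a geometric series. Every
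graph has this form once $O(n)$ edges are set aside.

\paragraph{Sampling.}
The criterion amounts to approximating a sum of rank-one matrices in dimension at
most $n^2$, whose norms are bounded by the usual leverage scores of the edges.
The standard analysis of effective resistance sampling applies as it stands.

\subsection{Related Work}

\paragraph{Swap identities.}
The three-qubit identity~\eqref{eq:three} is known. It is a basic relation in the
semidefinite hierarchies for Quantum Max-Cut of Takahashi et al.~\cite{TRZ23} and
Watts et al.~\cite{WCE24}, which use it in sum-of-squares certificates. The
squared commutator norm in Lemma~\ref{lem:energy} is, up to normalization, the
skew information of Wigner and Yanase~\cite{WY63}.

\paragraph{The octopus inequality.}
The results of~\cite{AK20,Chen17} both rely on the octopus inequality of Caputo,
Liggett, and Richthammer~\cite{CLR10}. For qubits, it says that the lift described
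above needs no correction when the Laplacian is $yy^{\top}$, where $y$ has sum
zero and exactly one negative entry. Lemma~\ref{lem:sos} is a much easier
statement, which accepts a correction and in return covers every PSD Laplacian.
Recent comparisons between many-particle and one-particle dynamics by Hermon,
Kozma, and Salez~\cite{HKS26} and by Alon~\cite{Alon26} also build on the octopus
inequality. We use none of these results.

\paragraph{Selecting edges.}
Our sampling rule is that of Spielman and Srivastava~\cite{SS11}. For
Theorem~\ref{thm:linear} we replace it with the extension of~\cite{BSS12} due to
Cohen, Nelson, and Woodruff~\cite{CNW16}. Our contribution is the reduction that
makes these classical tools sufficient.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and states the three facts we cite.
Section~\ref{sec:sqrt} introduces the correction graph, and
Section~\ref{sec:compare} proves the criterion. Section~\ref{sec:sparsify}
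deduces Theorems~\ref{thm:main} and~\ref{thm:linear}.

\subsection*{AI Disclosure}

The argument and text of this paper were produced by an AI model.

\section{Preliminaries}\label{sec:prelim}

A \emph{weighting} $a$ assigns a real number $a_{uv}=a_{vu}$, of either sign, to
each pair of distinct vertices in $[n]$. We identify graphs with nonnegative
weightings; the edges are the pairs of positive weight. Writing $\chi_u$ for the
standard basis vectors of $\R^n$, the Laplacian and the Hamiltonian of $a$ are
\[
  L_a:=\sum_{u<v}a_{uv}(\chi_u-\chi_v)(\chi_u-\chi_v)^{\top},
  \qquad
  \cL_a:=\sum_{u<v}a_{uv}\cL_{uv}.
\]
The \emph{energies} of a vector $x\in\R^n$ and of a matrix $A\in\R^{n\times n}$
are
\[
  \cE_a(x):=x^{\top}L_ax=\sum_{u<v}a_{uv}(x_u-x_v)^2,
  \qquad
  \cE_a(A):=\tr(A^{\top}L_aA)=\sum_{u<v}a_{uv}\sum_{r}(A_{ur}-A_{vr})^2 .
\]
The energy of a matrix is the sum of the energies of its columns. Hence
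$L_a\preceq L_b$ implies $\cE_a\le\cE_b$ on matrices as well as on vectors. We
write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and
$\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

The \emph{effective resistance} of an edge $uv$ of a graph $w$ is
$R_{uv}:=(\chi_u-\chi_v)^{\top}L_w^{+}(\chi_u-\chi_v)$, where $L_w^+$ is the
pseudoinverse. Since $\chi_u-\chi_v$ lies in the range of $L_w$,
Cauchy--Schwarz gives the first of the two standard bounds
\begin{equation}\label{eq:res}
  (x_u-x_v)^2\le R_{uv}\,\cE_w(x),
  \qquad
  \sum_e w_eR_e=\tr(L_w^+L_w)\le n .
\end{equation}
A real matrix $A$ is \emph{skew} if $A^{\top}=-A$. In that case
$A_{uv}=A_{uv}-A_{vv}$ is a difference of two entries of column $v$. So for every
graph $w$ and every skew $A$,
\begin{equation}\label{eq:skew}
  A_{uv}^2\le R_{uv}\,\cE_w(A)\ \text{ for each edge }uv,
  \qquad
  \sum_{u<v}w_{uv}A_{uv}^2\le\cE_w(A).
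\end{equation}

The existence part of Theorem~\ref{thm:main} needs only the first of the
following facts. The second gives the running time, and the third gives
Theorem~\ref{thm:linear}.

\begin{fact}[Matrix Bernstein, {\cite[Theorem 6.1.1]{Tro15}}]\label{fact:bernstein}
Let $Z_1,\dots,Z_m$ be independent, mean-zero, real symmetric $d\times d$ random
matrices with $\|Z_i\|\le\rho$ always and $\|\sum_i\E Z_i^2\|\le\rho$. Then for
$\delta\in(0,1)$,
\[
  \Pr\Big[\Big\|\sum_iZ_i\Big\|>\delta\Big]\le2d\exp\big(-\delta^2/(3\rho)\big).
\]
\end{fact}

\begin{fact}[Estimating resistances, {\cite[Theorem 2]{SS11}}]\label{fact:estimate}
Given a graph with $m$ edges whose nonzero weights are within a factor
$\mathrm{poly}(n)$ of each other, one can compute in time $\widetilde O(m)$
numbers $\widetilde R_e$ such that, with probability at least $1-n^{-8}$, every
edge has $R_e\le\widetilde R_e\le2R_e$.\footnote{The cited theorem treats
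connected graphs and has failure probability $1/n$. For this form, apply it to
each component and take medians of $O(\log n)$ independent runs. Components of
constant size can be solved exactly.}
\end{fact}

\begin{fact}[Row selection, {\cite[Theorem 5]{CNW16}}]\label{fact:select}
Let $z_1,\dots,z_m\in\R^d$ satisfy $\sum_iz_iz_i^{\top}\preceq\Id$ and
$\sum_i\|z_i\|^2\le k$, where $k\ge1$. For every $\delta\in(0,1)$ there are
$s_1,\dots,s_m\ge0$, of which $O(k/\delta^2)$ are nonzero, such that
$\|\sum_i(s_i-1)z_iz_i^{\top}\|\le\delta$.
\end{fact}

\section{Taking Square Roots of Signed Laplacians}\label{sec:sqrt}

In this section we turn positivity of a Laplacian into positivity of a
Hamiltonian, up to the following error term.

\begin{definition}[Correction Graph]
Let $a$ be a weighting with $L_a\succeq0$, and let $B$ be the PSD square root of
$L_a$. The \emph{correction graph} of $a$ is the graph $f$ with weights
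$f_{uv}:=2B_{uv}^2$.
\end{definition}

The next lemma is the only place where we compute with qubits.

\begin{lemma}[Sum of Squares]\label{lem:sos}
If $L_a\succeq0$ and $f$ is the correction graph of $a$, then
$\cL_a+\cL_f\succeq0$.
\end{lemma}

\begin{proof}
Set $\cL_{uu}:=0$. We claim that for all $u,v,r\in[n]$,
\begin{equation}\label{eq:three}
  \cL_{ur}\cL_{vr}+\cL_{vr}\cL_{ur}
  =\cL_{ur}+\cL_{vr}-\cL_{uv}+2\cdot\mathbf 1_{u=v}\,\cL_{ur}.
\end{equation}
If $u=v$, this is the identity $\cL_{ur}^2=2\cL_{ur}$. If $u\ne v$ and
$r\in\{u,v\}$, both sides are zero. If $u,v,r$ are distinct, we may work on these
three qubits alone. All the operators involved preserve Hamming weight, vanish on
$\ket{000}$ and $\ket{111}$, and commute with flipping all three bits. It is
therefore enough to check the span of the strings of weight one. There
$\cL_{ur}=pp^{\top}$, $\cL_{vr}=qq^{\top}$ and $\cL_{uv}=(p-q)(p-q)^{\top}$, with
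$p=\chi_u-\chi_r$ and $q=\chi_v-\chi_r$. Since $p^{\top}q=1$, both sides
of~\eqref{eq:three} equal $pq^{\top}+qp^{\top}$.

Multiply~\eqref{eq:three} by $\frac12B_{ur}B_{vr}$ and sum over all $u,v,r$. The
all-ones vector lies in $\ker L_a=\ker B$, so each column of $B$ sums to zero,
and the terms $\cL_{ur}+\cL_{vr}$ contribute nothing. As $(B^2)_{uv}=-a_{uv}$ for
$u\ne v$, we obtain
\[
  \sum_r\Big(\sum_uB_{ur}\cL_{ur}\Big)^2
  =-\frac12\sum_{u,v}(B^2)_{uv}\cL_{uv}+\sum_{u,r}B_{ur}^2\cL_{ur}
  =\cL_a+\cL_f .
\]
The left side is a sum of squares of Hermitian operators.
\end{proof}

To control the correction graph, we express its energy in terms of $a$.

\begin{lemma}[Energy of the Correction]\label{lem:energy}
Let $L_a\succeq0$ and let $f$ be the correction graph of $a$. For every
$x\in\R^n$ there is a skew matrix $A$ such that
\[
  2\,\cE_a(A)\ \le\ \cE_f(x)\ =\ 2\sum_{u<v}a_{uv}(x_u-x_v)A_{uv}.
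\]
\end{lemma}

\begin{proof}
Let $X:=\operatorname{diag}(x)$ and $Y:=BX-XB$. Then $Y$ is skew, with entries
$B_{uv}(x_v-x_u)$, so $\|Y\|_F^2=\cE_f(x)$. Moreover $BY+YB=L_aX-XL_a$, whose
$(u,v)$ entry is $a_{uv}(x_u-x_v)$ for $u\ne v$.

We take $A$ to be a skew solution of $BA+AB=Y$. To see that one exists, pass to
an orthonormal eigenbasis of $B$, with eigenvalues $\beta_i\ge0$. In that basis
$Y_{ij}=(\beta_i-\beta_j)X_{ij}$, which vanishes when $\beta_i+\beta_j=0$. So we
can put $A_{ij}:=Y_{ij}/(\beta_i+\beta_j)$, reading $0/0$ as $0$. In the same
basis,
\[
  \|Y\|_F^2=\sum_{i,j}(\beta_i+\beta_j)^2A_{ij}^2
  \ \ge\ \sum_{i,j}(\beta_i^2+\beta_j^2)A_{ij}^2
  =2\tr(A^{\top}B^2A)=2\,\cE_a(A).
\]
Back in the standard basis,
\[
  \|Y\|_F^2=\langle Y,BA+AB\rangle=\langle BY+YB,A\rangle
  =2\sum_{u<v}a_{uv}(x_u-x_v)A_{uv}.\qedhere
\]
\end{proof}

\section{Comparing Hamiltonians on Thick Graphs}\label{sec:compare}

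\subsection{Thick Graphs}

We need to improve the second inequality in~\eqref{eq:skew} by a constant factor.
This is possible for graphs made of large stars.

\begin{definition}[Thick Graph]
A graph is \emph{thick} if it is a nonnegative linear combination of unweighted
stars, each with at least $800$ edges.
\end{definition}

\begin{lemma}\label{lem:star}
If $w$ is thick and $A$ is skew, then
$\sum_{u<v}w_{uv}A_{uv}^2\le\frac1{400}\,\cE_w(A)$.
\end{lemma}

\begin{proof}
Both sides are linear in $w$, so we may assume that $w$ is an unweighted star,
with center $u$ and a set $S$ of at least $800$ leaves. For $v,r\in S$, skewness
gives $A_{ur}+A_{uv}=(A_{ur}-A_{vr})+(A_{uv}-A_{rv})$. Therefore
\[
  2|S|\sum_{v\in S}A_{uv}^2+2\Big(\sum_{v\in S}A_{uv}\Big)^2
  =\sum_{v,r\in S}(A_{ur}+A_{uv})^2
  \le4\sum_{v,r\in S}(A_{ur}-A_{vr})^2
  \le4\,\cE_w(A).
\]
Drop the second term on the left and divide by $2|S|\ge1600$.
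\end{proof}

\subsection{The Comparison Theorem}

Our criterion has two parts. The first is ordinary spectral approximation. The
second bounds the bilinear expression that appeared in Lemma~\ref{lem:energy}.

\begin{definition}[Small Weighting]
Let $w$ be a graph and $\eta>0$. A weighting $c$, not necessarily supported on
the edges of $w$, is \emph{$\eta$-small for $w$} if for all $x\in\R^n$ and all
skew $A$,
\begin{align}
  \Big|\sum_{u<v}c_{uv}(x_u-x_v)^2\Big|&\le\eta\,\cE_w(x),\label{eq:small1}\\
  \Big|\sum_{u<v}c_{uv}(x_u-x_v)A_{uv}\Big|&\le\eta\sqrt{\cE_w(x)\,\cE_w(A)}.
  \label{eq:small2}
\end{align}
\end{definition}

\begin{theorem}[Comparison]\label{thm:compare}
If $w$ is thick and $c$ is $\eta$-small for $w$, then
$-40\eta\,\cL_w\preceq\cL_c\preceq40\eta\,\cL_w$.
\end{theorem}

\begin{proof}
Put $a:=20\eta w-c$. By~\eqref{eq:small1} we have
$L_a\succeq19\eta L_w\succeq0$. Let $f$ be the correction graph of $a$. Then
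Lemma~\ref{lem:sos} says that
\begin{equation}\label{eq:step}
  \cL_c\preceq20\eta\,\cL_w+\cL_f .
\end{equation}

We claim that $f$ is $(\eta/2)$-small for $w$. Fix $x$, and let $A$ be the skew
matrix from Lemma~\ref{lem:energy}. By Cauchy--Schwarz and Lemma~\ref{lem:star},
\[
  \Big|\sum_{u<v}w_{uv}(x_u-x_v)A_{uv}\Big|\le\frac1{20}\sqrt{\cE_w(x)\,\cE_w(A)} .
\]
Substituting this and~\eqref{eq:small2} into Lemma~\ref{lem:energy} gives
\[
  38\eta\,\cE_w(A)\ \le\ 2\,\cE_a(A)\ \le\ \cE_f(x)\ \le\
  4\eta\sqrt{\cE_w(x)\,\cE_w(A)} .
\]
It follows that
$\cE_f(x)^2\le16\eta^2\,\cE_w(x)\,\cE_w(A)\le\frac{16}{38}\eta\,\cE_w(x)\,\cE_f(x)$.
As $x$ was arbitrary, $0\preceq L_f\preceq\frac\eta2L_w$, which is the first
condition for $f$. The second follows from it because $f$ is nonnegative: for
every $x$ and every skew $A'$, Cauchy--Schwarz and~\eqref{eq:skew} for the graph
$f$ give
\[
  \Big|\sum_{u<v}f_{uv}(x_u-x_v)A'_{uv}\Big|
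  \le\sqrt{\cE_f(x)\,\cE_f(A')}
  \le\frac\eta2\sqrt{\cE_w(x)\,\cE_w(A')} .
\]
This proves the claim.

We may now repeat the argument with $(f,\eta/2)$ in place of $(c,\eta)$, and so
on. After $j$ uses of~\eqref{eq:step} we have a graph $f^{(j)}$ with
\[
  \cL_c\preceq20\eta\big(1+\tfrac12+\dots+\tfrac1{2^{j-1}}\big)\cL_w+\cL_{f^{(j)}}
  \qquad\text{and}\qquad
  0\preceq L_{f^{(j)}}\preceq2^{-j}\eta L_w .
\]
The second relation forces every weight of $f^{(j)}$ to tend to zero, so
$\cL_{f^{(j)}}\to0$ and $\cL_c\preceq40\eta\,\cL_w$. The lower bound follows
because $-c$ is also $\eta$-small for $w$.
\end{proof}

\section{Sparsifying All Graphs}\label{sec:sparsify}

\subsection{Splitting Off a Thick Graph}

\begin{lemma}\label{lem:split}
Every graph $g$ with $m$ edges can be written, in time $\widetilde O(m)$, as
$g=h+w$, where $h$ is a graph with at most $800n$ edges and $w$ is thick. Every
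nonzero weight of $w$ occurs among the weights of $g$.
\end{lemma}

\begin{proof}
For each $u$, let $t_u$ be the $800$th largest of the numbers $g_{uv}$ with
$v>u$, counted with multiplicity, or $0$ if there are fewer than $800$ of them.
Sorting the edges finds these thresholds. For $u<v$ set
$w_{uv}:=\min(g_{uv},t_u)$, and let $h:=g-w$. For each $u$, fewer than $800$
vertices $v>u$ have $h_{uv}>0$. For $0<t\le t_u$, the star
$\{uv:v>u,\ g_{uv}\ge t\}$ has at least $800$ edges. Integrating these stars over
$t\in(0,t_u]$ and summing over $u$ gives $w$, so $w$ is thick.
\end{proof}

\subsection{From Edges to Vectors}

Both conditions of smallness follow from one matrix approximation.

\begin{lemma}\label{lem:vectors}
For every graph $w$ there are vectors $z_e\in\R^d$, one for each edge and with
$d\le n^2$, such that:
\begin{enumerate}
\item $\|z_e\|^2\le w_eR_e$ and $\sum_ez_ez_e^{\top}\preceq\Id$.
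\item If $\|\sum_e(s_e-1)z_ez_e^{\top}\|\le\delta$ for some reals $s_e$ and some
$\delta>0$, then the weighting $c_e:=(s_e-1)w_e$ is $2\delta$-small for $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the space of pairs $(x,A)$ with $x\in\R^n$ and $A$ skew, consider the PSD
quadratic form $Q(x,A):=\cE_w(x)+\cE_w(A)$. For each edge $e=uv$ with $u<v$,
consider the linear functional $\phi_e(x,A):=x_u-x_v+A_{uv}$. By~\eqref{eq:res}
and~\eqref{eq:skew},
\[
  \phi_e^2\le2R_e\,Q
  \qquad\text{and}\qquad
  \sum_ew_e\phi_e^2\le2Q .
\]
In particular $\phi_e$ vanishes on the kernel of $Q$. The quotient by this kernel
is a Euclidean space with squared norm $Q$ and dimension $d\le n^2$. Let $z_e$ be
the vector that represents $\sqrt{w_e/2}\,\phi_e$ in an orthonormal basis. The
two bounds above are exactly item 1.

The hypothesis of item 2 says that $|\sum_ec_e\phi_e^2|\le2\delta Q$. Taking
$A=0$ gives~\eqref{eq:small1} with $\eta=2\delta$. For $t>0$ we have
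$\phi_e(tx,A/t)^2-\phi_e(tx,-A/t)^2=4(x_u-x_v)A_{uv}$, and so
\[
  \Big|\sum_{u<v}c_{uv}(x_u-x_v)A_{uv}\Big|
  \le\delta\big(t^2\,\cE_w(x)+t^{-2}\,\cE_w(A)\big).
\]
Taking the infimum over $t$ gives~\eqref{eq:small2} with $\eta=2\delta$.
\end{proof}

\subsection{Building the Sparsifier}

Let $g$ be the weighting of $G$, and write $g=h+w$ as in Lemma~\ref{lem:split}.
If $w=0$ we can output $G$ itself. Otherwise let $R_e$ be the effective
resistances of $w$, let $z_e$ be its vectors from Lemma~\ref{lem:vectors}, and
put $\delta:=\eps/80$. It is enough to find multipliers $s_e\ge0$, few of them
nonzero, such that
\begin{equation}\label{eq:goal}
  \Big\|\sum_e(s_e-1)z_ez_e^{\top}\Big\|\le\delta .
\end{equation}
Indeed, let $\widetilde G$ have weights $h_e+s_ew_e$. It is a reweighted subgraph
of $G$ with at most $800n+|\{e:s_e\ne0\}|$ edges. By Lemma~\ref{lem:vectors}, the
difference between its weighting and $g$ is $(\eps/40)$-small for $w$. So
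Theorem~\ref{thm:compare} gives
\[
  \pm(\cL_{\widetilde G}-\cL_G)\preceq\eps\,\cL_w\preceq\eps\,\cL_G,
\]
and $\widetilde G$ is an $\eps$-QC sparsifier of $G$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take any numbers $\widetilde R_e\in[R_e,2R_e]$, and set
\[
  \rho:=\frac{\delta^2}{30\ln n},
  \qquad
  p_e:=\min\big(1,\ w_e\widetilde R_e/\rho\big).
\]
Independently for each edge of $w$, let $s_e=1/p_e$ with probability $p_e$, and
$s_e=0$ otherwise. The matrices $Z_e:=(s_e-1)z_ez_e^{\top}$ have mean zero. If
$p_e=1$, then $Z_e=0$. Otherwise $\|z_e\|^2\le\rho p_e$, while $|s_e-1|\le1/p_e$
and $\E(s_e-1)^2\le1/p_e$. Hence $\|Z_e\|\le\rho$ for every edge, and
$\sum_e\E Z_e^2\preceq\rho\sum_ez_ez_e^{\top}\preceq\rho\Id$. By
Fact~\ref{fact:bernstein}, the bound~\eqref{eq:goal} fails with probability at
most $2n^2\cdot n^{-10}=2n^{-8}$.

By~\eqref{eq:res}, the expected number of nonzero $s_e$ is at most
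$\mu:=2n/\rho=O(n\log n/\eps^2)$. By the scalar Chernoff bound, the number
exceeds $2\mu$ with probability at most $e^{-\mu/3}\le n^{-8}$. This proves
existence for arbitrary nonnegative weights.

The algorithm splits $g$, estimates the resistances of $w$, and samples. It never
computes the vectors $z_e$. If the nonzero weights of $g$ are within a factor
$\mathrm{poly}(n)$ of each other, then so are those of $w$, by
Lemma~\ref{lem:split}. Fact~\ref{fact:estimate} then supplies the estimates in
time $\widetilde O(m)$. The total failure probability is at most
$4n^{-8}\le n^{-6}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By Lemma~\ref{lem:vectors} and~\eqref{eq:res}, we have
$\sum_ez_ez_e^{\top}\preceq\Id$ and $\sum_e\|z_e\|^2\le n$.
Fact~\ref{fact:select} gives multipliers that satisfy~\eqref{eq:goal}, of which
$O(n/\eps^2)$ are nonzero.
\end{proof}

\section{Conclusion}

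A three-qubit identity and a geometric series reduce Quantum Cut sparsification
to the classical problem of sparsifying a sum of rank-one matrices. We have not
tried to optimize the constants. Two questions remain beyond this argument.

\paragraph{Linear size in near-linear time.}
Theorem~\ref{thm:linear} selects among vectors of dimension up to $n^2$, and we
claim no near-linear running time for it. Can a sparsifier with $O(n/\eps^2)$
edges be found in near-linear time for fixed $\eps$?

\paragraph{Beyond qubits.}
For swaps of higher-dimensional sites, and for the interchange process, the
identity~\eqref{eq:three} acquires an extra term, the antisymmetrizer of the
three sites. Can this term be controlled well enough to extend
Theorem~\ref{thm:compare} to those settings?

\end{document}
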